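\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Identifying the Effects of Unobserved Component Treatments\\ with a Single Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observed treatment often conceals several component treatments. \citet{harris} identifies convex averages of their effects when the effects are homogeneous, the number of components is known, and there are as many monotone instruments as components. I show that one binary instrument generically identifies the number of components, and identifies the separate effects and weights up to finitely many alternatives, with no monotonicity assumption. With $J$ outcomes this holds for up to $J+1$ components, and the bound cannot be raised. Identification is exact if each component accounts for more than two thirds of the response in some observable cell, and this constant cannot be lowered. The results allow arbitrary selection on gains within an unknown low-dimensional subspace, in which case they recover the subspace, the weights, and the effects in all orthogonal directions.
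\end{abstract}

\section{Introduction}

Data often record that a person was treated without recording which treatment she received. A survey reports job training but not the course, and a claims file reports surgery but not the technique. \citet{harris} shows that an instrumental variable (IV) estimand for such a composite treatment is a weighted sum of the effects of its unobserved components. Building on \citet{ia}, \citet{dc}, and \citet{hp}, he gives monotonicity conditions that make the weights nonnegative.

His factor-augmented treatment effects (FATE) theorem, Theorem 4 of that paper, combines $K$ instruments with $J$ outcomes. It assumes that the number of components $L$ is known, that $K\geq L$, that effects are homogeneous, and that each of $L$ instruments moves all components in a common direction. It concludes that $L$ convex averages of the component effects are identified. The effects being averaged and their weights remain unknown. Harris leaves open what can be done with heterogeneous effects, or with more components than instruments.

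I show that the effects and weights can be recovered, and that one binary instrument suffices. Suppose that two components raise an outcome $Y$ by $1$ and by $4$, and let $D$ indicate receipt of either. Then $Y-D$ equals the untreated outcome plus $0$ or $3$. Its remainder after division by $3$ is independent of the instrument, however people choose among treatments. Remainders that do not respect the true effects typically depend on the instrument, so the data reveal which ones do. With several outcomes, the same reasoning reveals the lattice generated by the component effects.

The main result, Theorem \ref{thm:main}, states that $L$ is identified and that the factorization of IV estimands into weights and effects is determined up to finitely many integer matrices. It needs no monotonicity and no model of the first stage. Effects may vary across individuals, in any relation to their choices, within an unknown subspace of dimension $r\leq J+1-L$. The conclusion then applies to the weights and to the effects orthogonal to that subspace. Theorem \ref{thm:point} gives conditions under which the finite set is a single point, including cases in which the IV estimand has the opposite sign from every component effect.

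These gains come from using the full independence of the instrument, where the FATE moments use only its implications for means. I also add two conditions. The effect vectors must be affinely independent, and no remainder may be independent of the instrument by coincidence. The first is generic when $L+r\leq J+1$. Theorem \ref{thm:generic} shows that the second is generic when the instrument connects each component to nontreatment, directly or through other components. Theorems \ref{thm:integer} and \ref{thm:many} show that the integer ambiguity is real, that the second condition cannot be dropped, and that the bound on $L$ is sharp under homogeneous effects.

Later work on aggregated treatments has mostly concerned the interpretation of aggregate estimands. \citet{tsao} characterize when linear IV recovers the effect of intervening on an aggregate. \citet{nos} give conditions under which IV with clustered treatments averages local effects, and \citet{caetano} study the weights that aggregate comparisons place on sub-treatments. \citet{yk} recover effects of latent versions with a mixture-of-experts model, under selection on observables. The closest work in method uses full independence to get past the usual order condition. \citet{loh} obtains a finite identified set, and generic point identification, from a binary instrument when a discrete regressor is \emph{observed}. \citet{dg} use higher moments to identify the effect of a misclassified binary regressor. Here neither the component nor a report of it is available. To my knowledge, the lattice argument and the resulting identification theorems are new.

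Section 2 sets out the model, and Section 3 proves identification. Section 4 shows that the key condition is generic. Section 5 establishes the limits of the results, and Section 6 discusses what remains open. The appendix contains a numerical example.

\section{IV Restrictions under Unobserved Treatment Heterogeneity}

\subsection{Potential Outcomes with Several Outcome Variables}

I suppress individual subscripts and hold any controls fixed. The instrument $Z$ takes finitely many values, each with positive probability, and may be binary.\footnote{A continuous instrument can be binned. Define the potential choice for a bin as the choice at an independent draw of the instrument from that bin.} Each individual has integrable potential outcomes $Y(0),\dots,Y(L)\in\R^J$, where state $0$ is nontreatment. Let $e_1,\dots,e_L$ be the unit vectors of $\R^L$ and let $e_0=0$. An individual who chooses state $\ell$ at instrument value $z$ has $\bD(z)=e_\ell$, and her composite treatment is $D(z)=\one'\bD(z)$. The researcher sees $Z$, $D=D(Z)$, and the outcome $Y$ in the chosen state.

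\begin{condition}[Independence and Exclusion]\label{c:ind}
$Z$ is independent of the collection of all $Y(\ell)$ and all $\bD(z)$.
\end{condition}

\begin{condition}[Relevance]\label{c:rel}
$P(z)=\E[D|Z=z]$ is not constant in $z$.
\end{condition}

\noindent These are Harris's IV conditions, with independence imposed jointly, as random assignment would imply. The next condition weakens his assumption of homogeneous effects.

\begin{condition}[Low-Dimensional Effect Heterogeneity]\label{c:het}
There are a subspace $V\subseteq\R^J$ of dimension $r$ and constant vectors $\lambda_1,\dots,\lambda_L$ orthogonal to $V$ such that $Y(\ell)-Y(0)-\lambda_\ell\in V$ almost surely for every $\ell$.
\end{condition}

\noindent I set $\lambda_0=0$. Homogeneous effects are the case $r=0$. If the outcomes are wages at $J$ ages, $r=2$ lets each person's return to each component have its own level and slope. These may be related in any way to $Y(0)$ and to her choices. The researcher is not assumed to know $V$, $r$, or $L$.\footnote{A distributional version of Condition \ref{c:het} suffices, in the spirit of the rank similarity of \citet{ch}. Suppose that, given the response type $(\bD(z))_z$, the projection of $Y(\ell)-\lambda_\ell$ on $V^\perp$ has the same distribution for $\ell=0,\dots,L$. Draw this projection once for all $\ell$, and then draw the rest of each $Y(\ell)$ from its conditional distribution. The result satisfies Condition \ref{c:het} and has the same data and the same average effects for every response type.}

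\begin{condition}[Affinely Independent Effects]\label{c:rank}
The $(J+1)\times L$ matrix $\Lambda$ with columns $(\lambda_\ell',1)'$ has rank $L$.
\end{condition}

\noindent For $L=2$ this says only that $\lambda_1\neq\lambda_2$. In general it requires $L+r\leq J+1$, and then holds for almost every choice of effects. When $r=0$, this is the inequality between $L$ and $J$ that Harris obtains by counting equations with $K>L$.

For a comparison with $P(z)\neq P(z')$, the weights on the components are
\[
\theta(z,z')=\frac{\E[\bD(z)-\bD(z')]}{P(z)-P(z')}.
\]
They sum to one and may be negative. Under the respective monotonicity conditions, they are the weights in Theorems 1--3 of \citet{harris}. When $r=0$, the vector of IV estimands is $\sum_\ell\theta_\ell\lambda_\ell$. It does not change if $(\Lambda,\theta)$ is replaced by $(\Lambda N^{-1},N\theta)$, where $N$ is any nonsingular real matrix with unit column sums. IV estimands therefore leave $L(L-1)$ continuous degrees of freedom, however many instruments there are.

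\subsection{Remainders That the Instrument Cannot Move}

Stack the observables as $S=(Y',D)'\in\R^{J+1}$, and let $S(z)$ be the value of $S$ at instrument value $z$. Regard $V$ as a subspace of $\R^{J+1}$ with last coordinate zero, so that the columns of $\Lambda$ are orthogonal to it. Condition \ref{c:het} gives
\begin{equation}\label{eq:S}
S(z)\in (Y(0)',0)'+\Lambda\bD(z)+V.
\end{equation}
Define the additive group generated by the effects, and its dual, by
\[
G=V+\Lambda\Z^L,\qquad
G^*=\{t: t'g\in\Z\text{ for all }g\in G\}=\{t\perp V:\Lambda't\in\Z^L\}.
\]
The distribution of the data determines the set
\[
\T=\{t\in\R^{J+1}:\text{the fractional part of }t'S\text{ is independent of }Z\}.
\]

\begin{lemma}\label{lem:dual}
Let Conditions \ref{c:ind} and \ref{c:het} hold.
\begin{enumerate}
\item[(a)] $G^*\subseteq\T$.
\item[(b)] If $U$ is a subspace with $U^\perp\subseteq G^*$, then $G\subseteq U$.
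\item[(c)] Under Condition \ref{c:rank}, $G=\{x:t'x\in\Z\text{ for all }t\in G^*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in G^*$, (\ref{eq:S}) shows that $t'S$ and $t'(Y(0)',0)'$ differ by an integer, which gives (a). For (b), take $t\in U^\perp$ and $g\in G$. Every real multiple of $t'g$ is an integer, so $t'g=0$.

For (c), let $x$ belong to the right side. Since $(\spn G)^\perp\subseteq G^*$, the same scaling argument gives $x\in\spn G$. Write $x=v+\Lambda a$ with $v\in V$. The $\ell$th column of $\Lambda(\Lambda'\Lambda)^{-1}$ lies in $G^*$, and its inner product with $x$ is $a_\ell$. Hence $a\in\Z^L$ and $x\in G$. The reverse inclusion holds by definition.
\end{proof}

\begin{condition}[No Accidental Independence]\label{c:acc}
$\T=G^*$.
\end{condition}

\noindent This condition rules out cases in which the instrument changes individuals' remainders but the changes offset so exactly that their entire distribution stays fixed. It resembles faithfulness in causal graphs \citep{sgs}. Section \ref{sec:generic} derives it from primitive assumptions.

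\section{Identification of Component Effects and Weights}

\subsection{Identification without Monotonicity}

A \emph{rival} is any model that satisfies Conditions \ref{c:ind} and \ref{c:het} and generates the true distribution of $(Y,D,Z)$. Its parameters carry tildes. A rival need not satisfy Condition \ref{c:rank} or \ref{c:acc}. It is \emph{minimal} if it has the smallest value of $\tilde L+\tilde r$ among rivals and, subject to that, the smallest $\tilde r$.

\begin{thm}\label{thm:main}
Let the true model satisfy Conditions \ref{c:ind}--\ref{c:acc}.
\begin{enumerate}
\item[(a)] A rival is minimal if and only if $\tilde L=L$ and $\tilde V=V$. Every rival that satisfies Conditions \ref{c:rank} and \ref{c:acc} is minimal. Thus $L$ and $V$ are identified.
\item[(b)] For each minimal rival there is a nonsingular integer matrix $N$ with unit column sums such that $\tilde\Lambda=\Lambda N^{-1}$, and $\tilde\theta=N\theta$ for every comparison. The rival satisfies Condition \ref{c:acc} if and only if $\det N=\pm1$.
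\item[(c)] Only finitely many matrices $N$ occur. Thus the effects $\lambda_1,\dots,\lambda_L$ and the weights are identified up to a finite set.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For any rival, Lemma \ref{lem:dual}(a) gives $\tilde G^*\subseteq\T=G^*$. In particular $(\spn\tilde G)^\perp\subseteq G^*$, so $G\subseteq\spn\tilde G$ by Lemma \ref{lem:dual}(b). Therefore
\[
L+r=\dim\spn G\leq\dim\spn\tilde G\leq\tilde L+\tilde r.
\]
If equality holds, $\tilde\Lambda$ has full column rank. Lemma \ref{lem:dual}(c) then applies to both models, and $\tilde G^*\subseteq G^*$ yields $G\subseteq\tilde G$. The projection of $\tilde G$ on $\tilde V^\perp$ is countable, so the subspace $V\subseteq\tilde G$ projects to zero. That is, $V\subseteq\tilde V$. The true model is itself a rival, so this characterizes the minimal rivals. If a rival satisfies Conditions \ref{c:rank} and \ref{c:acc}, exchanging the roles of the two models gives $\tilde L=L$ and $\tilde V=V$.

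(b) The columns of $\Lambda$ lie in $\tilde G$ and are orthogonal to $\tilde V=V$. Hence $\Lambda=\tilde\Lambda N$ for an integer matrix $N$, which is nonsingular by Condition \ref{c:rank}. The last row of this equation reads $\one'=\one'N$. Let $\Pi$ be the orthogonal projection on $V^\perp$. By (\ref{eq:S}), both $\Lambda\theta$ and $\tilde\Lambda\tilde\theta$ equal
\[
\frac{\E[\Pi S|Z=z]-\E[\Pi S|Z=z']}{P(z)-P(z')},
\]
so $\tilde\theta=N\theta$. The rival satisfies Condition \ref{c:acc} exactly when $\tilde G^*=G^*$. By Lemma \ref{lem:dual}(c) this means $\tilde G=G$, or $N\Z^L=\Z^L$, or $\det N=\pm1$.

(c) Suppose there is a sequence of minimal rivals with distinct effect matrices $\Lambda^n$. Let $(S^n(z))_z$ be the potential values of $S$ in the $n$th rival. Each $S^n(z)$ has the distribution of $S$ given $Z=z$, so the joint distributions are tight. Pass to a subsequence along which they converge weakly to the distribution of some $(S^\infty(z))_z$. This limit has the same marginals.

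Pass to a further subsequence so that, for all $\ell,m\in\{0,\dots,L\}$, the vector $\Lambda^n(e_\ell-e_m)$ either converges or has norm tending to infinity. In the first case write $\ell\sim m$ and call the limit $g_{\ell m}$. This is an equivalence relation on $L+1$ states, with $q$ classes, say. Within a class $g_{\ell m}+g_{mk}=g_{\ell k}$. The span $U$ of the limits therefore has dimension at most $L+1-q$.

By (\ref{eq:S}), $\Pi(S^n(z)-S^n(z'))$ takes only the values $\Lambda^n(e_\ell-e_m)$. An open ball whose closure contains no $g_{\ell m}$ thus has probability zero for all large $n$. By the portmanteau theorem it has probability zero in the limit. It follows that $S^\infty(z)-S^\infty(z')\in V+U$ almost surely, for all $z$ and $z'$.

For $t\perp V+U$, the distribution of $t'S$ given $Z=z$ is then the same for all $z$. So $(V+U)^\perp\subseteq\T=G^*$, and Lemma \ref{lem:dual}(b) gives $G\subseteq V+U$. Hence $\dim U\geq L$ and $q=1$. This means that $\Lambda^n$ converges, and that its limit has rank $L$. The integer matrices $N^n=((\Lambda^n)'\Lambda^n)^{-1}(\Lambda^n)'\Lambda$ then converge, so they are eventually constant. So is $\Lambda^n=\Lambda(N^n)^{-1}$, a contradiction.
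\end{proof}

A researcher who maintains homogeneous effects and a known $L$, as Harris does, faces only minimal rivals. For her, Theorem \ref{thm:main} reduces the $L(L-1)$ continuous degrees of freedom to a finite list, and she needs neither $K\geq L$ nor a monotone instrument.

\subsection{Point Identification}

The remaining candidates can be compared using bounds on how many people the instrument moves. Let $W$ be the orthogonal projection of $S$ on $(\spn G)^\perp$. By Theorem \ref{thm:main}, $W$ is the same function of the data in every minimal rival. By (\ref{eq:S}), it depends only on $Y(0)$. It supplies $J+1-L-r$ combinations of the observables that can be used like predetermined covariates.

A \emph{cell} $c=(z,z',A)$ consists of a comparison and a Borel set $A$ of values of $W$. The set may be the whole space, so that a cell can be just an instrument comparison. The net flows into the components within the cell are
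\[
\delta(c)=\E[(\bD(z)-\bD(z'))I(W\in A)].
\]

\begin{condition}[Uniform Responses in Designated Cells]\label{c:sign}
For every $c$ in a given collection $\mathcal C$, the entries of $\delta(c)$ are all nonnegative or all nonpositive.
\end{condition}

\noindent The collection may be empty, in which case nothing is assumed. Harris's uniform treatment responses condition designates the unconditional comparisons. His uniform unordered monotonicity implies the restriction in every cell. Define the observable response bound
\[
B(c)=
\begin{cases}
\big|\Pr(D=1,W\in A|Z=z)-\Pr(D=1,W\in A|Z=z')\big| & \text{if }c\in\mathcal C,\\[2pt]
\Pr(D=1,W\in A|Z=z)+\Pr(D=1,W\in A|Z=z') & \text{if }c\notin\mathcal C.
\end{cases}
\]
Under Condition \ref{c:sign}, $\|\delta(c)\|_1\leq B(c)$ in every cell. In a designated cell, $|\delta_\ell(c)|/B(c)$ is the weight that the cell's IV estimand places on component $\ell$.

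\begin{thm}\label{thm:point}
Let the true model satisfy Conditions \ref{c:ind}--\ref{c:sign}, and consider a minimal rival that satisfies Condition \ref{c:sign}.
\begin{enumerate}
\item[(a)] If for every $\ell$ there is a cell $c_\ell$ with $|\delta_\ell(c_\ell)|>\tfrac23B(c_\ell)$, the rival has the true effects and weights, up to the labeling of components.
\item[(b)] If $L=2$ and the rival satisfies Condition \ref{c:acc}, then $\tilde\lambda_1-\tilde\lambda_2=\pm(\lambda_1-\lambda_2)$. If also $\mathcal C$ contains a cell in which both true net flows are nonzero, the rival has the true effects and weights, up to labeling.
\end{enumerate}
\end{thm}

\begin{proof}
Take $N$ from Theorem \ref{thm:main}. Since $W$ is a function of $Y(0)$,
\[
\E[\Pi S\,I(W\in A)|Z=z]-\E[\Pi S\,I(W\in A)|Z=z']=\Lambda\delta(c).
\]
The same holds in the rival, so
\begin{equation}\label{eq:flows}
\tilde\delta(c)=N\delta(c)\quad\text{for every cell }c.
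\end{equation}

(a) Let column $k$ of $N$ have the largest $\ell^1$ norm, $M$. Write $\delta=\delta(c_k)$ and $B=B(c_k)>0$. Both models obey the response bound, so
\[
B\geq\|N\delta\|_1\geq M|\delta_k|-M\sum_{\ell\neq k}|\delta_\ell|\geq M(2|\delta_k|-B)>MB/3.
\]
Thus $M<3$. An integer vector that sums to one has odd $\ell^1$ norm. Every column of $N$ therefore has norm one and is one of $e_1,\dots,e_L$. Being nonsingular, $N$ is a permutation matrix.

(b) Write $N=\left(\begin{smallmatrix}a&b\\1-a&1-b\end{smallmatrix}\right)$. Then $a-b=\det N=\pm1$, and $\lambda_1-\lambda_2=(a-b)(\tilde\lambda_1-\tilde\lambda_2)$. Relabel the rival so that $a=b+1$. In the designated cell, $w=\delta_1/(\delta_1+\delta_2)$ lies in $(0,1)$. By (\ref{eq:flows}) the rival's corresponding weight is $w+b$, which must lie in $[0,1]$. Hence $b=0$ and $N$ is the identity.
\end{proof}

The researcher need not know which cells satisfy the inequality in (a). The requirement is related to separability in nonnegative matrix factorization \citep{ds}, whose analogue here would be a cell that responds through one component alone. Integrality lets a two-thirds share do the same work. Part (b) covers the specification that Harris estimates, which has $L=2$ and $r=0$. In that specification, under Conditions \ref{c:ind}--\ref{c:acc}, a single instrument that raises enrollment in both kinds of college identifies both wage profiles.

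When $r>0$, the vectors $\lambda_\ell$ omit the part of the effects that lies in $V$. That part can be recovered if average effects are stable across cells, an assumption of the kind used by \citet{kw} and \citet{hull} for observed treatments. Specifically, suppose there are vectors $\tau_\ell\in\R^J$ such that, in each of the cells $c_1,\dots,c_L$ of part (a),
\[
\E[(\bD_\ell(z)-\bD_\ell(z'))(Y(\ell)-Y(0))I(W\in A)]=\delta_\ell(c)\tau_\ell .
\]
The effect of the instrument on $Y\,I(W\in A)$ is then $\sum_\ell\delta_\ell(c)\tau_\ell$. The identified matrix $[\delta(c_1),\dots,\delta(c_L)]$ is strictly diagonally dominant by columns, so it is invertible and every $\tau_\ell$ is identified.

\subsection{Testing a Candidate Set of Effects}

At the true $(V,\Lambda)$, both $W$ and the fractional parts of $(\Lambda'\Lambda)^{-1}\Lambda'S$ are functions of $Y(0)$. They are therefore jointly independent of $Z$. In a random sample, a permutation test of this independence at a candidate $(V,\Lambda)$ satisfying Condition \ref{c:rank} has correct level at every sample size, whether or not Condition \ref{c:acc} holds. Candidates that generate the same group $G$ imply the same null hypothesis. They must be separated by other restrictions, such as the response bounds.

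\section{When Accidental Independence Is Absent}\label{sec:generic}

Two states $\ell\neq m$ in $\{0,\dots,L\}$ are \emph{linked} if, for some $z$ and $z'$, a positive share of individuals choose $\ell$ at $z'$ and $m$ at $z$. The instrument is \emph{connecting} if the links form a connected graph on the $L+1$ states. A scholarship for one major is connecting if it draws students from nonattendance and from each other major.

This property is necessary for Conditions \ref{c:rank} and \ref{c:acc} to hold together. If it fails, put $a_\ell=1/2$ for the components not connected to state $0$, and $a_\ell=0$ for the rest. Then $t=\Lambda(\Lambda'\Lambda)^{-1}a$ is not in $G^*$, but $t'S(z)$ does not depend on $z$. The property is also implicit in the FATE theorem, whose proof inverts an $L\times L$ matrix of weights. Weights on the disconnected components would sum to zero for every instrument, making that matrix singular.

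For a connecting instrument, I show that Condition \ref{c:acc} holds after almost every perturbation in a finite-dimensional family, whatever the starting population. This notion of genericity follows \citet{hsy}. Choose links $h=1,\dots,L$ that form a spanning tree. For each, choose a response type already in the population that takes state $\ell_h$ at $z_h'$ and state $m_h$ at $z_h$, where $\ell_h$ and $m_h$ are the ends of the link. For $j=1,\dots,J+2$, let group $(h,j)$ have that response type and the outcomes
\[
Y(\ell)=\xi+\lambda_\ell+I(\ell=m_h)\eta,\qquad \ell=0,\dots,L,
\]
where $\xi$ is normal with mean zero and variance $jI_J$, and $\eta$ is an independent standard normal vector in $V$. The \emph{$\varepsilon$-perturbation} adds mass $\varepsilon_{hj}>0$ of each group and renormalizes. It preserves Conditions \ref{c:ind} and \ref{c:het}, the parameters $(V,\Lambda)$, and the set of response types.

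\begin{thm}\label{thm:generic}
Let Conditions \ref{c:ind}--\ref{c:het} hold, and let the instrument be connecting.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $\varepsilon\in(0,\infty)^{L(J+2)}$, the $\varepsilon$-perturbation satisfies Conditions \ref{c:rel} and \ref{c:acc}.
\item[(b)] Let $Z$ be binary and $r=0$. Suppose that those who change state fall into finitely many classes, each with one response type and a possibly degenerate normal distribution of $Y(0)$. If distinct sets of classes have distinct total shares, Condition \ref{c:acc} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\psi(x)=\exp(2\pi\mathrm{i}x)$. If $t\in\T$, then $\E[\psi(kt'S)|Z=z]$ is constant in $z$ for each integer $k\geq1$.

(a) Before renormalization, each first stage is affine in $\varepsilon$, and one of them is nonzero at $\varepsilon=0$. So relevance fails only on a null set. Take $\varepsilon$ outside it, and suppose the perturbed model has some $t=(s',\phi)'\in\T\setminus G^*$. If $s=0$, then $1+(\psi(\phi)-1)P(z)$ is constant in $z$, so $\phi\in\Z$ and $t\in G^*$. Hence $s\neq0$, and $x=\exp(-2\pi^2|s|^2)$ lies in $(0,1)$.

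Let $s_V$ be the projection of $s$ on $V$, and define
\[
b_h(t)=\exp(-2\pi^2|s_V|^2)\,\psi(t'\Lambda e_{m_h})-\psi(t'\Lambda e_{\ell_h}).
\]
Comparing $z_h$ with $z_h'$ gives, for every $h$ and $k$,
\begin{equation}\label{eq:probe}
\Psi_h(kt,\varepsilon_{-h})+b_h(kt)\sum_{j=1}^{J+2}x^{jk^2}\varepsilon_{hj}=0.
\end{equation}
Here $\Psi_h$ collects the contributions of the original population and of the groups for the other links, whose masses are $\varepsilon_{-h}$. It is continuously differentiable because outcomes are integrable.

For some $h$, $b_h(kt)\neq0$ for infinitely many $k$. If $s_V\neq0$, this holds because the two terms of $b_h(kt)$ have different moduli. If $s_V=0$, then $\Lambda't\notin\Z^L$, so some link in the tree has $t'\Lambda(e_{m_h}-e_{\ell_h})\notin\Z$. For that link, $b_h(kt)$ cannot vanish at two consecutive values of $k$.

Now fix $h$ and integers $1\leq k_1<\dots<k_{J+2}$. Consider the open set of $t$ on which $s\neq0$ and all $b_h(k_at)\neq0$. On this set the matrix $(x^{jk_a^2})_{a,j}$ is invertible, because it is a Vandermonde matrix in the distinct positive numbers $x^{k_a^2}$ with its rows rescaled. Solving (\ref{eq:probe}) at these $k$ and taking real parts expresses $(\varepsilon_{hj})_j$ as a continuously differentiable function of $(t,\varepsilon_{-h})$. That argument has dimension $(J+1)+(L-1)(J+2)=L(J+2)-1$. The corresponding values of $\varepsilon$ therefore form a null set. There are countably many choices of $h$ and $k_1,\dots,k_{J+2}$, which proves (a).

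(b) Fix $t\in\T$. In class $h$, the variables $t'S(z)$ and $t'S(z')$ are normal with a common variance and with means that differ by $t'\Lambda(\bD(z)-\bD(z'))$. Give a normal distribution with variance $\sigma^2$ and mean $\mu$ the label $(\sigma^2,\mu\bmod1)$. Under that distribution, $\psi(k\,\cdot)$ has mean $\exp(-2\pi^2k^2\sigma^2)\psi(k\mu)$.

These sequences in $k$ are linearly independent across labels. To see this, take a vanishing finite combination and let $\sigma^2$ be the smallest variance that has a nonzero coefficient, with mean $\mu$. Multiply by $\exp(2\pi^2k^2\sigma^2)\psi(-k\mu)$ and average over $k\leq n$. The average tends to that coefficient, a contradiction.

Thus the classes carrying a given label at $z$ have the same total share as those carrying it at $z'$. By assumption they are the same classes. So $t'\Lambda(e_m-e_\ell)\in\Z$ for every link. Connectedness and $e_0=0$ give $\Lambda't\in\Z^L$.
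\end{proof}

Part (b) holds for almost all class shares and for all means and variances, so it permits strong selection on untreated outcomes. Normality is used only to verify Condition \ref{c:acc} in the true model. The rivals in Theorems \ref{thm:main} and \ref{thm:point} remain nonparametric.

\section{Limits of Identification}

In this section $Z$ is binary, with values $z'$ and $z$. I build rivals by specifying, for each individual, a state $\ell$ and outcome $y'$ at $z'$, and a state $m$ and outcome $y$ at $z$. Such a specification is \emph{admissible} if $y-y'\in\tilde\lambda_m-\tilde\lambda_\ell+V$, with $y=y'$ when $\ell=m$. An admissible specification extends to a model satisfying Conditions \ref{c:ind} and \ref{c:het}: set $Y(m)=y$, set $Y(j)=y'-\tilde\lambda_\ell+\tilde\lambda_j$ for $j\neq m$, and draw $Z$ independently. An \emph{always-taker} is someone who takes the same component at both values.

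\subsection{The Integer Ambiguity}

\begin{thm}\label{thm:integer}
Let Conditions \ref{c:ind}--\ref{c:acc} hold, and let $N$ be any nonsingular integer matrix with unit column sums. One can add always-takers to the population so that the enlarged model has a minimal rival with effect matrix $\Lambda N^{-1}$. The addition preserves Conditions \ref{c:ind}--\ref{c:acc} and the IV estimands, and multiplies all net flows by a common positive constant.
\end{thm}

\begin{proof}
The matrix $\tilde\Lambda=\Lambda N^{-1}$ has last row $\one'$ and columns orthogonal to $V$. For an individual who changes state, let $n=N(\bD(z)-\bD(z'))$. This is a nonzero integer vector with $\one'n=D(z)-D(z')$. An integer vector with zero sum is a sum of differences of unit vectors. We can therefore write
\[
n=\sum_{j=1}^q(e_{m_j}-e_{\ell_j}),\qquad m_j\neq\ell_j,
\]
where all indices are positive, except that $\ell_1=0$ if $D(z')=0$ and $m_q=0$ if $D(z)=0$. Fix one such expression for each response type. Put $s_0=S(z')$, $s_q=S(z)$, and $s_j=s_{j-1}+\tilde\Lambda(e_{m_j}-e_{\ell_j})$ for $0<j<q$. The intermediate points have last coordinate one.

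In the true model, keep this individual and add $q-1$ always-takers with observed values $s_1,\dots,s_{q-1}$. In the rival, replace her by $q$ individuals, the $j$th moving from state $\ell_j$ and value $s_{j-1}$ to state $m_j$ and value $s_j$. These moves are admissible, the last one because $s_q-s_0\in\tilde\Lambda n+V$. Both groups display $s_0,\dots,s_{q-1}$ at $z'$ and $s_1,\dots,s_q$ at $z$.

Keep individuals who do not change state in both models, with their observed values, and set $q=1$ for them. After division by $\E[q]<\infty$, the two populations generate the same data. The added always-takers only multiply the net flows, and the difference between the two conditional distributions of $S$, by $1/\E[q]$. So $\T$ and the IV estimands are unchanged. The rival is minimal by Theorem \ref{thm:main}(a).
\end{proof}

Thus no matrix described in Theorem \ref{thm:main}(b) can be excluded in general. By (\ref{eq:flows}), the rival also satisfies Condition \ref{c:sign} whenever the entries of $N\delta(c)$ share a sign in each designated cell.

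This shows that the constant in Theorem \ref{thm:point}(a) is sharp. Take $J=L=2$, $r=0$, $\lambda_1=(1,0)'$, and $\lambda_2=(4,0)'$, so that $W$ amounts to the second outcome. Let everyone be untreated at $z'$. At $z$, population shares $2/15$ and $1/15$ have $W=0$ and enter components 1 and 2, while shares $4/15$ and $8/15$ have $W=1$ and do likewise. Let the first untreated outcome be normal in each class. Condition \ref{c:acc} holds by Theorem \ref{thm:generic}(b).

With all cells designated, each component has a cell in which its weight is exactly $2/3$. But $N=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ maps both flow vectors to nonnegative vectors. Once always-takers are added, effects of $1$ and $4$ cannot be distinguished from effects of $2$ and $3$.

\subsection{Too Many Components}

Let $r=0$. Call a population \emph{smooth} if it has three properties.
\begin{enumerate}
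\item[(i)] Everyone who changes state moves from nontreatment at $z'$ into a component at $z$.
\item[(ii)] For each $\ell$, the subdensity $\nu_\ell$ of $Y(0)$ among those entering $\ell$ is a Schwartz function with positive integral.
\item[(iii)] The subdistribution of $Y$ among always-takers dominates $c_0(1+|y|)^{-p}\,dy$ for some $c_0,p>0$.
\end{enumerate}
Normal compliers and Student $t$ always-takers give an example. It satisfies Harris's uniform unordered monotonicity. By Theorem \ref{thm:generic}(b), which does not use Condition \ref{c:rank}, it also satisfies Condition \ref{c:acc} for almost all complier shares.

\begin{thm}\label{thm:many}
For a smooth population with effects $\lambda=(\lambda_1,\dots,\lambda_L)$, let $\mathcal I\subseteq\R^{JL}$ be the set of effects of rivals that have $L$ components, homogeneous effects, and strictly positive weights.
\begin{enumerate}
\item[(a)] If $L\geq J+2$, then for almost every $\lambda$ and every smooth population with those effects, $\mathcal I$ contains a set of positive Lebesgue measure.
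\item[(b)] If $L=J+1$, Condition \ref{c:rank} holds, and the Fourier transforms of the $\nu_\ell$ vanish outside a sufficiently small ball around zero, then $\mathcal I$ contains a neighborhood of $\lambda$.
\end{enumerate}
\end{thm}

The proof solves a difference equation by the classical small-divisor method of dynamical systems \citep[see, for example,][]{moser}.

\begin{proof}
For a candidate $\tilde\lambda$, put $d_m=\tilde\lambda_m-\tilde\lambda_L$, where $m$ runs to $J+1$ in case (a) and to $J$ in case (b). Define
\[
\rho(y)=\sum_{\ell=1}^L\big[\nu_\ell(y-\lambda_\ell)-\nu_\ell(y-\tilde\lambda_\ell)\big].
\]
This function integrates to zero and tends to zero in the Schwartz topology as $\tilde\lambda\to\lambda$.

\emph{Step 1: constructing a rival.} Suppose real Schwartz functions $f_m$ solve
\begin{equation}\label{eq:cob}
\rho(y)=\sum_m\big[f_m(y-d_m)-f_m(y)\big].
\end{equation}
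Suppose also that $F(y)=\sum_m[f_m^+(y)+f_m^-(y-d_m)]$ is at most $c_0(1+|y|)^{-p}$, where $f^\pm$ denote positive and negative parts. Give the compliers the effects $\tilde\lambda$, keeping their choices and untreated outcomes. This subtracts $\rho$ from the treated subdistribution at $z$.

Next remove the subdensity $F$ from the always-takers, and replace it by two groups for each $m$. The first has subdensity $f_m^+(y)$ and moves from component $L$ with outcome $y$ to component $m$ with outcome $y+d_m$. The second has subdensity $f_m^-(y)$ and makes the reverse move. Everyone else keeps their states and observed outcomes. All moves are admissible. The replacement changes nothing at $z'$, and by (\ref{eq:cob}) it adds $\rho$ back at $z$.

The result is a rival whose net flows each differ from the true ones by at most $\sum_m\int|f_m|$. It therefore suffices to solve (\ref{eq:cob}) with $f_m\to0$ in the Schwartz topology as $\tilde\lambda\to\lambda$ within a suitable set.

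\emph{Step 2: the candidates in case (a).} Let $H=[d_1,\dots,d_J]$ and $\beta=H^{-1}d_{J+1}$. Let $E_\kappa$ be the set of $\tilde\lambda$ for which $H$ is invertible and
\[
\dist(\beta'k,\Z)\geq\kappa|k|^{-J-1}\quad\text{for all }k\in\Z^J\setminus\{0\}.
\]
In a unit cube, the values of $\beta$ that violate the inequality for a given $k$ have measure at most $2\kappa|k|^{-J-1}$. This is summable over $k$, so by Fubini's theorem $\bigcup_nE_{1/n}$ has full measure. By the Lebesgue density theorem, almost every $\lambda$ belongs to some $E_\kappa$ that meets each of its neighborhoods in positive measure. Fix such $\lambda$ and $\kappa$, and let $\tilde\lambda\to\lambda$ within $E_\kappa$. Then $H$, $H^{-1}$, and $\beta$ stay bounded.

\emph{Step 3: solving the equation.} Write $\hat f=\int f(y)\psi(-\omega'y)\,dy$ as a function of $u=H'\omega$. Equation (\ref{eq:cob}) becomes $\hat\rho=\sum_ma_m\hat f_m$, where $a_m=\psi(-u_m)-1$ for $m\leq J$ and $a_{J+1}=\psi(-\beta'u)-1$. Put $Q=\sum_m|a_m|^2$, and recall that $|\psi(x)-1|\geq4\dist(x,\Z)$.

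Let $\|u\|_\infty\geq1/8$, and let $k$ be a nearest integer vector to $u$. If $k=0$, then $Q^{1/2}\geq1/2$. Otherwise
\[
\kappa|k|^{-J-1}\leq\dist(\beta'u,\Z)+|\beta||u-k|\leq\tfrac14(1+|\beta|)Q^{1/2}.
\]
So $1/Q\leq C(1+|u|)^{2J+2}$ on this region, with $C$ independent of $\tilde\lambda$.

Take a smooth function $\chi$ equal to one on $\|u\|_\infty\leq1/8$ and to zero on $\|u\|_\infty\geq1/4$. Since $\hat\rho(0)=0$, we have $\hat\rho=\sum_{m\leq J}u_m\rho_m$, where $\rho_m(u)=\int_0^1(\partial_m\hat\rho)(su)\,ds$. Define
\begin{equation}\label{eq:sol}
\hat f_m=(1-\chi)\hat\rho\,\frac{\overline{a_m}}{Q}+\chi\rho_m\frac{u_m}{a_m},
\end{equation}
omitting the second term for $m=J+1$. Then $\sum_ma_m\hat f_m=\hat\rho$.

The ratio $u_m/a_m$ extends smoothly over the support of $\chi$. Every derivative of $(1-\chi)\overline{a_m}/Q$ grows at most polynomially, uniformly in $\tilde\lambda$. Hence each $f_m$ is a Schwartz function and tends to zero with $\rho$. The real parts solve (\ref{eq:cob}). So $\mathcal I$ contains all points of $E_\kappa$ near $\lambda$, which proves (a).

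In case (b), $H$ is invertible for all $\tilde\lambda$ near $\lambda$. Take the ball small enough to lie within $\|u\|_\infty<1/8$ for all of them. Then $\chi\hat\rho=\hat\rho$, and the second term of (\ref{eq:sol}) alone solves the equation and tends to zero.
\end{proof}

Densities of the kind required in (b) exist: take multiples of $|\varphi|^2$, where $\hat\varphi$ is smooth with small support. Part (b) thus shows that Theorem \ref{thm:main}(c) fails without Condition \ref{c:acc}. Part (a) shows that it fails with $J+2$ or more components, even if their number is known and the weights are assumed positive.

\section{Conclusion}

Mean comparisons across instruments identify averages of the effects of unobserved component treatments. The distribution of outcomes under one independent instrument generically identifies the effects and weights themselves, up to a finite set, for as many as $J+1$ components. A single point remains when each component has a cell in which it dominates the response. With two components, one instrument that raises both is enough among models without accidental independence.

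These are population results. When differences between effects are small relative to the dispersion of outcomes, the relevant remainders can be nearly uniform at every instrument value, and very large samples may be needed to detect the lattice. I have not established rates of estimation. The results also require a restriction on effect heterogeneity, since with $V=\R^J$ there is no informative remainder. Rates of convergence, and bounds that allow Condition \ref{c:het} to hold only approximately, are the natural next steps toward applications.

\appendix
\section*{Appendix: An Example with a Wrong-Signed IV Estimand}

Let $Z$ be binary, $J=L=2$, and $r=0$, with $\lambda_1=(1,0)'$ and $\lambda_2=(4,0)'$. The instrument is a scholarship for the low-return component. The population has three classes, and the first untreated outcome is normal in each, with arbitrary means and variances.
\begin{center}
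\begin{tabular}{cccc}
\hline
Share & State at $z'$ & State at $z$ & Second outcome\\
\hline
0.54 & 0 & 1 & 0\\
0.36 & 2 & 1 & 0\\
0.10 & 0 & 2 & 1\\
\hline
\end{tabular}
\end{center}
The first stage is $0.64$, and the reduced form for the first outcome is $0.54-1.08+0.40=-0.14$. The IV estimand is $-7/32$, although both components raise that outcome for everyone. The weights are $45/32$ and $-13/32$. None of the four theorems in \citet{harris} applies, because the only instrument has a negative weight.

Distinct sets of classes have distinct shares, so Condition \ref{c:acc} holds by Theorem \ref{thm:generic}(b). Theorem \ref{thm:main} identifies $L=2$ and $r=0$, and reveals that the second outcome serves as $W$. Take $\mathcal C$ to be empty. In the cell $W=0$, $\delta=(0.90,-0.36)'$ and $B=1.26$, so $|\delta_1|/B=5/7$. In the cell $W=1$, $\delta=(0,0.10)'$ and $B=0.10$, so $|\delta_2|/B=1$. Both ratios exceed $2/3$. Theorem \ref{thm:point}(a) therefore identifies the effects $1$ and $4$ and both weights, without any sign restriction.

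\end{document}
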